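\documentclass[twocolumn,longbibliography]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Learning Unitary Tensor Networks of Multi-Scale Structure in Smoothed Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hierarchical unitary tensor networks serve both as variational states and as deep models for machine learning. Their training is understood rigorously for trees. For the multi-scale entanglement renormalization ansatz (MERA), whose disentanglers supply the area-law entanglement that two-dimensional trees lack, it has remained heuristic. We prove that, in every spatial dimension, a MERA can be learned from copies of its state in smoothed polynomial time. If the tensors of an arbitrary network on $n$ sites are perturbed at random, even by an inverse-polynomial amount, then layer-wise spectral pre-training and gradient descent recover all of them up to gauge in polynomial time. The underlying deterministic bound is polynomial in $n$, the bond dimension, and a local condition number. The main step shows that errors are not multiplied from one length scale to the next. It also implies that the state determines the tensors with a polynomial Lipschitz constant.
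\end{abstract}

\maketitle

\emph{Introduction.}--- Tensor networks (TNs) have become a common language of quantum many-body physics and machine learning~\cite{SS}. The closest analog of a deep convolutional architecture is the multi-scale entanglement renormalization ansatz (MERA)~\cite{Vidal,EV}, which run backwards is a quantum convolutional neural network~\cite{CCL}. Liu \emph{et al.}~\cite{Liu} encoded classes of images into two-dimensional (2D) unitary tree TN states by an update borrowed from MERA. They studied the fidelity and entanglement of these states and pointed to quantum hardware as the next step. Behind this program lies a basic question: can a deep unitary network be trained efficiently, at least when its target is a network of the same kind?

Without loops the answer is positive. Matrix product states and tree TNs can be learned from copies in polynomial time~\cite{Cramer,CMS}, and even properly and agnostically at fixed bond dimension and accuracy~\cite{CC}. (A learner is \emph{proper} if its output has the prescribed architecture and bond dimension.) A one-dimensional (1D) MERA is a matrix product state of polynomial bond dimension, so it can be learned improperly. In 2D this conversion is exponentially costly. The learners of Ref.~\cite{CMS} for general graphs are exponential in width parameters that grow here as a power of the system size. Algorithms for shallow circuits~\cite{Huang,LL,KKR} and random brickwork circuits~\cite{FGZ,AHS} are polynomial for geometrically local circuits of constant or logarithmic depth, whereas a MERA has gates at every length scale.

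For MERA itself, Landon-Cardinal and Poulin~\cite{LP} proposed a layer-by-layer method in 1D, developed further in Refs.~\cite{LLC,Makwana}. Its output can be certified afterwards, but it is not guaranteed to succeed. As they observed, a locally optimal disentangler may obstruct later steps. Results on the absence of barren plateaus~\cite{BM} control typical gradients and do not give convergence either.

In this work we give, to our knowledge, the first polynomial-time learning guarantee for MERA in two and higher dimensions, and the first proper one in 1D. We use the smoothed setting of Spielman and Teng~\cite{ST}: an adversary chooses the network, and each tensor is then slightly perturbed. The algorithm alternates greedy pre-training with joint fine-tuning, a strategy familiar from deep belief networks~\cite{Hinton}.

The main obstacle is depth. Reconstructing one layer amplifies errors by a condition number $\kappa$, which may be polynomial in the number $n$ of sites. Repeating this over $\Theta(\log n)$ layers costs $\kappa^{\Theta(\log n)}$. We show that the joint cost function of all the learned layers is conditioned by only a \emph{fixed} power of $\kappa$. The reason is geometric: an error made a few layers below has too short a range to mix two sites of the present layer. Fine-tuning therefore resets the error after every layer.

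\emph{Multi-scale tensor network and the algorithm.}--- Fix a dimension $D\ge1$, a layer depth $t\ge1$, and a top size $\ell\ge8t$. For $k=0,\dots,K$, let $\Lambda_k$ be the $D$-dimensional torus of side $2^{K-k}\ell$, with a space $\mathbb{C}^\chi$, $\chi\ge2$, on each site. The physical lattice is $\Lambda_0$, and $n=|\Lambda_0|$. Layer $k$ is an isometry from the sites of $\Lambda_k$ to those of $\Lambda_{k-1}$,
\begin{equation}
V_k=U_t\cdots U_2W,\qquad W=\bigotimes_{a\in\Lambda_k}w_a .
\end{equation}
Here $w_a$ is an isometry from site $a$ to the cube $2a+\{0,1\}^D$. The sublayer $U_s$ is a product of unitaries, the disentanglers, on the cubes $2a+\{s-1,s\}^D$. All tensors may be different. With a unit vector $\tau$ on $\Lambda_K$ as the top tensor, set
\begin{equation}
\psi_K=\tau,\quad \psi_{k-1}=V_k\psi_k,\quad \Psi_k=V_1\cdots V_k .
\end{equation}
The state of the network is $\psi=\psi_0=\Psi_k\psi_k$. The case $D=2$, $t=1$ has the four-to-one tree layers of Ref.~\cite{Liu}. The case $t=2$ is the binary MERA~\cite{Vidal,CDR}, and larger $t$ gives the deep MERA~\cite{KS}.

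A \emph{gauge transformation} inserts $gg^\dagger$, with $g$ unitary, on each non-physical bond and absorbs the factors into the adjacent tensors. We write $\theta$ for the list of tensors. The distance $\dist(\theta,\theta')$ is the Euclidean one, minimized over gauge transformations and the phase of $\tau$.

A random network is \emph{$\sigma$-smoothed} if its tensors are independent and each has density at most $1/\sigma$ with respect to the Haar measure. For example, take any network and replace each tensor by a uniformly random isometry within distance $\varrho\le1/2$ of it. For fixed $\chi$ this gives $\sigma\ge\varrho^{O(1)}$, and it moves the state by only $O(n\varrho)$.

\begin{theorem}\label{main}
Fix $D,t,\ell,\chi$ with $(D,\chi)\ne(1,2)$. Given $\sigma,\epsilon,\delta\in(0,1]$ and copies of the state of a $\sigma$-smoothed network $\theta$, a quantum algorithm running in time $\mathrm{poly}(n,1/\sigma,1/\epsilon,1/\delta)$ outputs a network $\hat\theta$ of the same architecture and bond dimension. With probability at least $1-\delta$, this network and its state $\hat\psi$ satisfy
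\begin{equation}\label{goal}
\dist(\hat\theta,\theta)\le\epsilon,\qquad |\langle\hat\psi|\psi\rangle|^2\ge1-\epsilon^2 .
\end{equation}
\end{theorem}

Time counts quantum gates and arithmetic operations. Inverse-polynomial rounding and gate-synthesis errors can be absorbed in the estimates below.

Theorem~\ref{main} rests on a deterministic statement, which needs two kinds of regions. The \emph{window} centered at a site $c$, and the \emph{cone} of $a\in\Lambda_k$ after $s$ sublayers, are
\begin{equation}
\begin{aligned}
B(c)&=c+[1-t,t-1]^D,\\
C_s(a)&=2a+[1-s,s]^D\subset\Lambda_{k-1}.
\end{aligned}
\end{equation}
The projector
\begin{equation}
P_{a,s}=(U_s\cdots U_2)\,w_aw_a^\dagger\,(U_s\cdots U_2)^\dagger
\end{equation}
is supported on $C_s(a)$, and we regard it as an operator there. Note that $P_{a,t}V_k=V_k$. For $\kappa\ge1$, call the network \emph{$\kappa$-regular} if the following hold for all $1\le k\le K$, $a\in\Lambda_k$ and $c\in\Lambda_{k-1}$.
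\begin{enumerate}
\item[(i)] The reduced state of $\psi_{k-1}$ on $C_t(a)$ is at least $P_{a,t}/\kappa$.
\item[(ii)] For $1\le s<t$, the operator $P_{a,s}$ has $\chi^2$ operator Schmidt coefficients of size at least $1/\kappa$ between any one corner site of $C_s(a)$ and the other sites.
\item[(iii)] Every operator $A$ on $B(\lfloor c/2\rfloor)$ equals $V_k^\dagger OV_k$ for some $O$ on $B(c)$ with $\|O\|\le\kappa\|A\|$.
\item[(iv)] If $Q$ is a sum of operators on windows containing $a$, then $\|Q\|\le\kappa\|Q\psi_k\|$.
\end{enumerate}
These conditions are gauge invariant. Each involves a bounded number of sites at a single scale.

\begin{theorem}\label{det}
Given $\kappa,\epsilon$, $\delta\le1/2$, and copies of the state of any $\kappa$-regular network, the algorithm below achieves Eq.~(\ref{goal}) with probability at least $1-\delta$. It uses $(n\chi\kappa/\epsilon)^{O(1)}\log(1/\delta)$ copies and time, with an exponent depending only on $D,t,\ell$.
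\end{theorem}

\begin{theorem}\label{smooth}
If $(D,\chi)\ne(1,2)$, a $\sigma$-smoothed network is $(n/\sigma\delta)^{O(1)}$-regular with probability at least $1-\delta$. The exponent depends only on $D,t,\ell,\chi$.
\end{theorem}

Together they give Theorem~\ref{main}. The cost function for trial tensors $\theta'$ in the first $k$ layers is
\begin{equation}\label{cost}
f_k(\theta')=1-\langle\psi|\Psi_k(\theta')\Psi_k(\theta')^\dagger|\psi\rangle .
\end{equation}
It measures the failure of the relation $\Psi\Psi^\dagger\simeq I$ on the data, which is the working assumption of Ref.~\cite{Liu}. It is also the certificate of Refs.~\cite{LP,Makwana}. To measure it, complete each $w_a$ to a unitary on site $a$ and an ancilla prepared in $|0\rangle$. Then $f_k$ is the probability that some ancilla is nonzero after the inverse trial circuit acts on $\psi$.

For $k=1,\dots,K$, the algorithm performs two steps.
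\begin{enumerate}
\item \emph{Pre-training.} Apply the inverse of the $k-1$ learned layers to fresh copies. Estimate the reduced states on the cones $C_t(a)$, and compute layer $k$ from their leading eigenspaces by Lemma~\ref{peel}.
\item \emph{Fine-tuning.} Run gradient descent on $f_k$ over all $k$ layers.
\end{enumerate}
Finally it undoes all $K$ layers and finds $\tau$ by tomography. Copies are measured one at a time, after a circuit with $O(\log n)$ layers.

In the proof of Theorem~\ref{det}, $A\lesssim B$ means $A\le(n\chi\kappa)^{O(1)}B$. A quantity is \emph{small} if it is at most $(n\chi\kappa)^{-C}$ for a sufficiently large constant $C$. All these exponents depend only on $D,t,\ell$, and never on $K$. On a bounded number of sites, all Schatten norms are equivalent in the sense of $\lesssim$.

We first record the causal structure of a layer~\cite{Vidal}. Let $\tilde V$ be the unitary completion of a layer $V$, so that $V\phi=\tilde V(\phi\otimes|0\rangle)$. Let $e=(e_a)$ label the basis states of its ancillas.

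\begin{lemma}\label{local}
Let $O$ be supported on $\bigcup_{c\in I}B(c)$, and put $S=\bigcup_{c\in I}B(\lfloor c/2\rfloor)$. Then
\begin{equation}\label{expand}
\tilde V^\dagger OV=\sum_eQ_e\otimes|e\rangle,
\end{equation}
where each $Q_e$ is supported on $S$, and only strings $e$ vanishing outside $S$ occur. In particular, $V^\dagger OV=Q_0$ is supported on $S$. If $\dot V$ is the derivative of $V$ when one tensor $T$ moves as $e^{\ii xh}T$, then $\tilde V^\dagger\dot V$ has the same form, with $S$ a single window.
\end{lemma}

\begin{proof}
Conjugation by $\tilde V$ takes operators on site $b$ and its ancilla to operators on $C_t(b)$. Hence $\tilde V^\dagger O\tilde V$ acts trivially on both unless $C_t(b)$ meets the support of $O$. The cone $C_t(b)$ meets $B(c)$ exactly when $2b-c\in[1-2t,2t-2]^D$, that is, when $b\in B(\lfloor c/2\rfloor)$. Likewise, a generator $h$ on a cube of sublayer $s$ affects only those $b$ whose cone $C_s(b)$ contains that cube. (We count $W$ as sublayer $1$.) These $b$ form a box of side $s\le2t-1$.
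\end{proof}

\emph{Entanglement and the recovery of one layer.}--- The operator entanglement of the projectors $P_{a,t}$ reveals the tensors of a layer. We use the interaction algebras of Bravyi and Vyalyi~\cite{BV}. Removing gates from the edges of light cones is also the strategy of Refs.~\cite{FGZ,AHS}.

\begin{lemma}\label{peel}
There is a deterministic polynomial-time procedure with the following property. Suppose a layer satisfies (ii), and its projectors $P_{a,t}$ are given with small error $\xi\ge0$. Then the procedure returns a layer whose tensors are within distance $\lesssim\xi$ of the true ones, after a change of gauge on the internal and input bonds of the layer.
\end{lemma}

\begin{proof}
We use two standard facts. A spectral projector separated by a gap $\gamma$ moves by $O(\xi/\gamma)$ under a perturbation of size $\xi\ll\gamma$, in Frobenius norm~\cite{DK}. An orthonormal basis of a subspace is close to some orthonormal basis of any nearby subspace.

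Suppose that all $P_{a,s}$ are known with error $\lesssim\xi$, for some $s\ge2$. Let $u$ be the gate of $U_s$ on a cube $q$, and let $y\in q$. Write $M_y$ for the operators on $y$, and put $\mathcal A_y=uM_yu^\dagger$. In each coordinate, the lower site of $q$ is the upper end of a cone $C_{s-1}$, and the upper site is the lower end of another. So there is an $a$ for which $C_{s-1}(a)$ meets $q$ only in its corner $y$.

The other gates of $U_s$ act outside $q$. By (ii), the Schmidt vectors of $P_{a,s}$ on $q$ therefore span exactly $\mathcal A_y$, with coefficients at least $1/\kappa$. A singular value decomposition gives the Hilbert--Schmidt projection $\mathcal E_y$ onto $\mathcal A_y$, with error $\lesssim\xi$.

Next we find a minimal projector of $\mathcal A_y$. Start from $p=I$, and suppose that a non-minimal projector $p\in\mathcal A_y$ is known approximately. The map $Y\mapsto p\,\mathcal E_y(Y)p$ projects onto $p\mathcal A_yp$. We can thus approximate a traceless Hermitian $Y\in p\mathcal A_yp$ with largest eigenvalue $1$. It has at most $\chi$ distinct eigenvalues, one of them negative, so its spectrum has a gap of length at least $1/\chi$ inside $[0,1]$. The spectral projector $p'$ above this gap lies in $\mathcal A_y$ and satisfies $0\ne p'<p$. We obtain an approximation $\hat p'$ with error $\lesssim\xi$.

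To keep these errors from compounding, apply the computed $\mathcal E_y$ to $\hat p'$ and round the eigenvalues to $0$ or $1$. The exact $\mathcal E_y(\hat p')$ lies in $\mathcal A_y$ and within $1/4$ of $p'$. Its rounding is therefore a projector of $\mathcal A_y$ with the rank of $p'$, which we take as the new $p$. The computed rounding differs from it only through the error in $\mathcal E_y$. After fewer than $\chi$ rounds we know a minimal projector
\[
p_y=u\,|v_y\rangle\langle v_y|_y\,u^\dagger
\]
with error $\lesssim\xi$.

The map $Y\mapsto\mathcal E_y(Y)p_y$ projects onto $\mathcal A_yp_y$. Any orthogonal basis of this space, normalized in operator norm, has the form $F_{y,j}=u\,(g_y|j\rangle\langle v_y|)_y\,u^\dagger$ with $g_y$ unitary. Let $\zeta$ be a unit vector in the one-dimensional range of $\prod_{y\in q}p_y$. The linear map
\[
\bigotimes_{y\in q}|j_y\rangle\longmapsto\prod_{y\in q}F_{y,j_y}\,\zeta
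\]
equals $u\bigotimes_yg_y$ up to a phase. We output the unitary polar factor of its approximation.

Do this for all gates of $U_s$, and absorb the $g_y$ and the phases in the gauge of the true layer. Undoing the recovered gates and taking normalized partial traces gives all $P_{a,s-1}$ with error $\lesssim\xi$. After $t-1$ such steps we know $w_aw_a^\dagger$, whose range gives $w_a$ up to a unitary on its input.
\end{proof}

\emph{Fidelity and stability across scales.}--- For trial tensors $\theta'$ in layers $1,\dots,k$, let $d_k(\theta')$ be their distance to the gauge orbit of the true first $k$ layers. The gauge includes the input bonds of layer $k$. It also includes the phases of individual tensors, since a phase can be pushed up to those bonds. Clearly $f_k\lesssim d_k^2$. The converse is the core of the paper.

\begin{proposition}\label{growth}
Let the true network be $\kappa$-regular. For every $1\le k\le K$, if $d_k(\theta')$ is small, then $d_k(\theta')^2\lesssim f_k(\theta')$.
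\end{proposition}

\begin{proof}
Write $d=d_k(\theta')$ and $f=f_k(\theta')$, and choose the gauge of the true network that attains $d$. Each trial tensor is then $e^{\ii h_T}T$, where $T$ is the true tensor and $h_T$ is Hermitian with $\|h_T\|\lesssim d$. Consider the path
\begin{equation}\label{path}
\theta(x)=(e^{\ii xh_T}T)_T,\qquad 0\le x\le1,
\end{equation}
and let a dot denote the derivative at $x=0$. There are $O(n)$ tensors, all isometric. Hence the first and second derivatives of $V_j$ and $\Psi_j$ along the path have norms $\lesssim d$ and $\lesssim d^2$. Put $\xi=\sqrt f+d^2$, which is small.

Define Hermitian operators $H_j=-\ii\Psi_j^\dagger\dot\Psi_j$, with $\Psi_0=I$ and $H_0=0$. Splitting $\Psi_{j-1}^\dagger\dot\Psi_j$ into its parts inside and outside the range of $V_j$ gives
\begin{equation}\label{flow}
\ii H_{j-1}V_j+\dot V_j=\ii V_jH_j+R_j,\qquad V_j^\dagger R_j=0 .
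\end{equation}
Thus $H_j$ is the accumulated error seen at level $j$, and $R_j$ is the part that leaks into the ancillas of layer $j$. By Lemma~\ref{local} and induction, each $H_j$ is a sum of operators on windows.

\emph{Step 1: the cost controls each $R_j$.} Let $\Pi_j=\Psi_j\Psi_j^\dagger$. Taylor expansion of $(I-\Pi_k(x))\psi$ gives $\|\dot\Pi_k\psi\|\lesssim\xi$. Also $\dot\Pi_k\psi=(I-\Pi_k)\dot\Psi_k\psi_k$. Now $I-\Pi_k$ is the sum over $j\le k$ of the mutually orthogonal projectors $\Pi_{j-1}-\Pi_j$. The vector $\dot\Psi_k\psi_k-\dot\Psi_j\psi_j$ lies in the range of $\Psi_j$, so
\[
(\Pi_{j-1}-\Pi_j)\dot\Psi_k\psi_k=\Psi_{j-1}R_j\psi_j .
\]
It follows that $\sum_{j\le k}\|R_j\psi_j\|^2\lesssim\xi^2$.

Apply $\tilde V_j^\dagger$ to the left side of Eq.~(\ref{flow}) and expand as in Eq.~(\ref{expand}). The terms with $e\ne0$ make up $\tilde V_j^\dagger R_j$. If $e_a\ne0$, then by Lemma~\ref{local}, $Q_e$ is a sum of operators on windows containing $a$. Condition (iv) yields
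\begin{equation}\label{leak}
\begin{aligned}
\|R_j\|^2&\le\sum_{e\ne0}\|Q_e\|^2\le\kappa^2\sum_{e\ne0}\|Q_e\psi_j\|^2\\
&=\kappa^2\|R_j\psi_j\|^2\lesssim\xi^2 .
\end{aligned}
\end{equation}

\emph{Step 2: $H_j$ hardly couples a window to its complement.} Let $m$ be the least positive integer with $2^{m-1}\ge2t-1$. Suppose first that $j\ge m$, and put $M=V_{j-m+1}\cdots V_j$ and $H=H_{j-m}$. Telescoping Eq.~(\ref{flow}) over these $m$ layers gives
\begin{equation}\label{tele}
\ii HM+\dot M=\ii MH_j+R,\qquad\|R\|\lesssim\xi .
\end{equation}
Let $A$ be an operator on a window $B(a)\subset\Lambda_j$. Choose the descendant of $a$ in the middle of its block,
\[
c=2^ma+2^{m-1}(1,\dots,1)\in\Lambda_{j-m}.
\]
Using (iii) $m$ times, write $A=M^\dagger OM$ with $O$ on $B(c)$ and $\|O\|\le\kappa^m\|A\|$. Keep $O$ fixed along the path. If $Z$ denotes either side of Eq.~(\ref{tele}), evaluating $Z^\dagger OM+M^\dagger OZ$ in both ways gives
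\begin{equation}\label{key}
\begin{aligned}
&\ii[A,H_j]+R^\dagger OM+M^\dagger OR\\
&\quad=\ii M^\dagger[O,H]M+\frac{d}{dx}\Big|_{x=0}M(x)^\dagger OM(x).
\end{aligned}
\end{equation}

The commutator $[O,H]$ is supported on the union of the windows $B(c')$ that meet $B(c)$. Their centers satisfy $|c'-c|_\infty\le2t-2$, so all of them have $\lfloor c'/2^m\rfloor=a$. By Lemma~\ref{local}, the right side of Eq.~(\ref{key}) is supported on $B(a)$, \emph{whatever the size of $H$}. For every $X$ supported outside $B(a)$, we conclude that
\begin{equation}\label{comm}
\|[[A,H_j],X]\|\le4\kappa^m\|R\|\,\|A\|\,\|X\| .
\end{equation}
For $j<m$, the same argument applies with $M=\Psi_j$, $H=0$ and $c=2^ja$.

\emph{Step 3: $H_j$ is nearly a gauge generator.} Expand $H_j=\sum_J\lambda_JJ$ in tensor products $J$ of Weyl (generalized Pauli) operators. Each $J$ that occurs is supported in a window, so their number is $\lesssim1$. Suppose $J$ acts nontrivially on two sites $y\ne z$. Choose a window containing $y$ but not $z$. Choose Weyl operators $A$ on $y$ and $X$ on $z$ that do not commute with $J$.

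The coefficient of $JAX$ in $[[A,H_j],X]$ has modulus at least $(4/\chi)^2|\lambda_J|$. Weyl coefficients are bounded by the operator norm, so Eq.~(\ref{comm}) gives $|\lambda_J|\lesssim\xi$. Therefore $\|H_j-G_j\|\lesssim\xi$, where $G_j$ is a Hermitian sum of single-site operators, $\|G_j\|\lesssim d$, and $G_0=0$. By Eqs.~(\ref{flow}) and (\ref{leak}), the trial layers $V'_j$ satisfy
\[
\|V'_j-e^{-\ii G_{j-1}}V_je^{\ii G_j}\|\lesssim\xi .
\]
The operators $e^{\ii G_j}$ define a gauge transformation. After applying it to the true network, $\|V'_j-V_j\|\lesssim\xi$ holds for all $j\le k$ simultaneously.

\emph{Step 4: from layers to tensors.} Let $P$ and $P'$ be the projectors $P_{a,t}$ of the true and trial layer $j$. Since $(I-P')V'_j=0$, we have $\|(I-P')\psi_{j-1}\|\lesssim\xi$. The two projectors have equal rank, so (i) gives
\[
\|P-P'\|_2^2=2\Tr[(I-P')P]\lesssim\xi^2 .
\]
As $d$ is small, the trial layer satisfies (ii) with $2\kappa$. Run the procedure of Lemma~\ref{peel} on its exact projectors. The output is a gauge copy of the trial layer, and it is also within $\lesssim\xi$ of a gauge copy of the true layer. So the tensors of the two layers agree with error $\lesssim\xi$, up to an internal gauge and a unitary $g=\bigotimes_ag_a$ on the inputs.

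Since $\|V'_j-V_j\|\lesssim\xi$, we get $\|g-I\|\lesssim\xi$. Ratios of eigenvalues of $g_a$ are ratios of eigenvalues of $g$. Hence each $g_a$ is within $\lesssim\xi$ of a phase, and phases belong to the gauge. This holds for each layer separately, so $d\lesssim\xi=\sqrt f+d^2$. For small $d$ the last term can be absorbed.
\end{proof}

\emph{Convergence and identifiability.}--- Let $\nabla$ be the gradient at $h=0$ of $h\mapsto f_k(e^{\ii h}\theta')$, where $h=(h_T)_T$ acts tensor by tensor and carries the Frobenius norm. The second and third derivatives along unit-speed lines through $h=0$ are bounded by some $1\le\beta\lesssim1$, uniformly in $\theta'$. A step of fine-tuning is
\begin{equation}\label{step}
\theta'\leftarrow e^{-\ii\hat\nabla/\beta}\theta',\qquad\|\hat\nabla-\nabla\|\le\nu .
\end{equation}
Since $f_k$ is an outcome probability, finite differences provide $\hat\nabla$ from $(n\chi\kappa/\nu)^{O(1)}$ copies, with a logarithmic overhead for the confidence.

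\begin{lemma}\label{descent}
There is $r_0>0$ with $1/r_0\lesssim1$ such that, for every $0<\eta\le r_0$, the following holds. Starting from $d_k\le r_0$, the iteration~(\ref{step}) reaches $d_k\le\eta$ in $\lesssim\log(2/\eta)$ steps, with an accuracy $\nu$ satisfying $1/\nu\lesssim1/\eta$.
\end{lemma}

\begin{proof}
We verify the gradient inequality of Polyak~\cite{Polyak}. Write $d$ and $f$ as before, and let $\varphi(x)=f_k(\theta(x))$ on the path~(\ref{path}). Then $\varphi(0)=\varphi'(0)=0$, so $|\varphi'(1)-2f|\lesssim d^3$. For small $d$, Proposition~\ref{growth} gives
\[
\|\nabla\|\,\|h\|\ge\varphi'(1)\ge f,\qquad\|h\|\lesssim\sqrt f .
\]
Hence there are $r,\mu\in(0,1]$, with $1/r,1/\mu\lesssim1$, such that
\begin{equation}\label{PL}
f\ge\mu d^2\quad\text{and}\quad\|\nabla\|^2\ge\mu f\quad\text{when }d\le r .
\end{equation}
In this region one step gives
\begin{equation}\label{rate}
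f_{\rm new}\le f-\frac{\|\nabla\|^2-\nu^2}{2\beta}\le\Big(1-\frac{\mu}{2\beta}\Big)f+\frac{\nu^2}{2\beta}.
\end{equation}

We check that the iterates remain in the region. Let $f_*$ be a small inverse polynomial, and suppose $d\le r/2$, $f\le f_*$ and $\nu^2\le\mu f_*$. Nonnegativity of the cost implies $\|\nabla\|^2\le2\beta f$. The step therefore has length $\lesssim\sqrt{f_*}$, which is at most $r/2$. So $d_{\rm new}\le r$, and $f_{\rm new}\le f_*$ by Eq.~(\ref{rate}). Then Eq.~(\ref{PL}) gives $d_{\rm new}\le\sqrt{f_*/\mu}\le r/2$.

Choose $r_0\le\min(r/2,\sqrt{f_*})$ so that $d\le r_0$ implies $f\le f_*$, and take $\nu=\mu\eta/2$. By Eq.~(\ref{rate}), $f\le\mu\eta^2$ after $O((\beta/\mu)\log(2/\mu\eta))$ steps. At that point $d\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{det}]
Put $\eta=\epsilon(n\chi\kappa)^{-C}$ with $C$ large. We show by induction that stage $k$ ends with $d_k\le\eta$.

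At the start of stage $k$, choose the gauge of the true network closest to the $k-1$ learned layers. The inverse learned circuit maps $\psi$ to $\psi_{k-1}\otimes|0\rangle$ with error $\lesssim\eta$. Tomography to accuracy $\eta$ gives each reduced state on a cone with error $\lesssim\eta$. By (i), the exact reduced state has support $P_{a,t}$, whose rank is known, and nonzero eigenvalues at least $1/\kappa$. So we obtain all $P_{a,t}$ with error $\lesssim\eta$.

Lemma~\ref{peel} now supplies a layer $k$ with $d_k\lesssim\eta$. This is at most $r_0$ if $C$ is large, independently of $k$. Lemma~\ref{descent} restores $d_k\le\eta$, which closes the induction.

After stage $K$, tomography on the $\ell^D$ top sites gives $\tau$ up to a phase, with error $\lesssim\eta$. The errors in the tensors and in the state are then $\lesssim\eta$, which proves Eq.~(\ref{goal}). Only polynomially many probabilities are estimated, each to inverse-polynomial accuracy. Hoeffding's inequality and a union bound give the stated cost.
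\end{proof}

The proof uses the estimated probabilities only through their accuracy. The algorithm therefore also succeeds on any state, pure or mixed, within trace distance $(\epsilon/n\chi\kappa)^{C'}$ of $\psi$, for a suitable constant $C'$. This leads to a stable counterpart, for MERA, of the gauge uniqueness theorem for normal TNs~\cite{Molnar}.

\begin{corollary}
Any two $\kappa$-regular networks $\theta,\theta'$ of the same architecture, with states $\psi,\psi'$, satisfy
\[
\dist(\theta,\theta')\le(n\chi\kappa)^{O(1)}\|\psi-\psi'\| .
\]
\end{corollary}

\begin{proof}
Fix a small inverse polynomial $\epsilon$. Since $\dist\lesssim1$ always, we may assume $\|\psi-\psi'\|\le(\epsilon/n\chi\kappa)^{C'}$. The exact outcome probabilities of $\psi$ are then valid estimates for both states. Running the algorithm on them shows that $\dist(\theta,\theta')\le2\epsilon$. Proposition~\ref{growth} now applies, with $f_K(\theta')\le\|\psi-\psi'\|^2$, and bounds the distance between the layers. The bound for the top tensors follows from $\tau=\Psi_K^\dagger\psi$.
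\end{proof}

\emph{Regularity of smoothed networks.}--- It remains to prove Theorem~\ref{smooth}. Constants may now depend on $\chi$. We first show that each single instance of (i)--(iv) holds, with some finite $\kappa$, for a suitable choice of boundedly many layers, \emph{whatever state enters them from above}. If the top of the network intervenes, we choose $\tau$ as well. Different instances may use different choices.

As in the study of quantum max-flow~\cite{Cui}, the examples simply route spins through the network. In a \emph{swap layer}, each disentangler exchanges antipodal sites of its cube. The $N=2^D$ outputs of $w_b$ then occupy the corners of $C_s(b)$ after $s$ sublayers. Two corners of $C_t(b)$ differ by $2t-1$ in some coordinate. Consequently, a window contains at most one output of each $w_b$.

We also use that the unitary group is Zariski dense in the complex matrices. Consider a rank condition expressed by a nonzero minor that is polynomial in the entries of the $w_b$ and does not involve their conjugates. If it holds for some linear maps $w_b$, then it holds for some isometries.

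\emph{Condition (ii).} Take a swap layer. On the output of $w_a$ going to the given corner and on one other output, let the range of $w_a$ be spanned by $\sum_j|jj\rangle$ and $|01\rangle,\dots,|0,\chi-1\rangle$. Put all other outputs in $|0\rangle$. In the bases $|j\rangle\langle j'|$ of the two outputs, the coefficient matrix of $w_aw_a^\dagger$ is $I/\chi$ plus off-diagonal entries in a single row. It is invertible, so the Schmidt rank is $\chi^2$.

\emph{Condition (iii).} In a swap layer, the sites of $B(c)$ come from distinct $w_b$ with $b\in B(\lfloor c/2\rfloor)$. By counting, every such $b$ occurs. Let $w_b$ send its input to that site and $|0\rangle$ to its other outputs. Then $O\mapsto V_k^\dagger OV_k$ only relabels the sites.

The other two conditions need the following lemmas.

\begin{lemma}\label{full}
Let $k<K$, and let $S\subset\Lambda_k$ be a box with sides at most $2t$ that is not a cone $C_t(b)$. For every $\psi_{k+1}$, some choice of layer $k+1$ makes the reduced state of $\psi_k$ on $S$ invertible.
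\end{lemma}

\begin{proof}
A box containing more than half of the corners of a cone contains all of them. So $S$ contains at most half of the corners of each $C_t(b)$. Let $\Phi_b$ be a state of these corners that maximally entangles those inside $S$ with those outside. Take a swap layer with the linear maps $w_b=|\Phi_b\rangle\langle v_b|$, where $\bigotimes_bv_b$ is not orthogonal to $\psi_{k+1}$. The output has Schmidt rank $\chi^{|S|}$ across $S$. Zariski density gives isometries with the same property.
\end{proof}

\emph{Condition (i).} Make the reduced state of $\psi_k$ on $B(a)$ invertible, by Lemma~\ref{full} or, if $k=K$, by the choice of $\tau$. Let layer $k$ be a swap layer. For $b\ne a$, let the range of $w_b$ contain a state $\Phi_b$ as above, defined for $S=C_t(a)$. Only the cones with $b\in B(a)$ meet $C_t(a)$. The reduced state on $C_t(a)$ therefore dominates a positive multiple of the one obtained from a maximally mixed input. The latter is $w_aw_a^\dagger$ on the corners, tensored with a positive definite operator. Its support is $P_{a,t}$.

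\begin{lemma}\label{rigid}
If $(D,\chi)\ne(1,2)$, there is an isometry $w:\mathbb C^\chi\to(\mathbb C^\chi)^{\otimes N}$ such that $w$ and all $Xw$ are linearly independent, where $X$ runs over the non-identity Weyl operators on single outputs.
\end{lemma}

\begin{proof}
By Zariski density it suffices to find a linear map $w$ for which $\sum_\alpha X_\alpha w=\lambda w$, with $X_\alpha$ traceless on output $\alpha$, forces $\lambda=0$ and all $X_\alpha=0$.

Let the first column of $w$ be a product of states $\sum_j|jj\rangle$ on the pairs $(1,2),(3,4),\dots$. In the equation for this column, the contributions of the pairs are orthogonal to each other and to the column itself. This forces $\lambda=0$ and $X_{\alpha+1}=-X_\alpha^{\mathsf T}$ for odd $\alpha$.

If $D=1$ and $\chi\ge3$, let two further columns, read as $\chi\times\chi$ matrices, be the clock and shift matrices. Then $X_1$ commutes with both and must vanish.

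If $D\ge2$, let the second column be $\sum_j|j\rangle|\tilde\jmath\rangle|j\rangle|\tilde\jmath\rangle\cdots$, where $|\tilde\jmath\rangle$ is the Fourier basis. An off-diagonal entry of $X_\alpha$, in the basis used on output $\alpha$, produces a string that is constant except at $\alpha$. Since $N\ge4$, no other term can cancel it. So each $X_\alpha$ is diagonal in its own basis. For even $\alpha$, it is then traceless and diagonal in both bases, hence zero. The odd ones vanish with them.
\end{proof}

\emph{Condition (iv).} For a box $I\subset\Lambda_k$, call $\psi_k$ \emph{$I$-separating} if no nonzero sum $Q$ of operators on the windows $B(c)$, $c\in I$, annihilates it. We need this for $I=B(a)$.

Let layer $k+1$ be a swap layer built from the isometry $w$ of Lemma~\ref{rigid}. Expand such a $Q\ne0$ in Weyl products $J$. Each $J$ touches at most one output of each $w_b$. The maps $JV_{k+1}$ are thus distinct tensor products of members of a linearly independent family, and so $QV_{k+1}\ne0$. In the expansion~(\ref{expand}) some $Q_e$ is nonzero, and it is a sum of operators on windows centered in $\lfloor I/2\rfloor$. Hence $\psi_k$ is $I$-separating whenever $\psi_{k+1}$ is $\lfloor I/2\rfloor$-separating.

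After boundedly many such halvings, $I$ has sides at most $2$. The union $S$ of its windows then has sides at most $2t$. If $S$ is a cone, then $I=2b+\{0,1\}^D$, and one more halving makes $S$ a single window. Lemma~\ref{full} now makes the reduced state on $S$ invertible, and such a state is $I$-separating. If level $K$ is reached at any point, then $S$ has sides at most $4t-3\le\ell/2$, and we choose $\tau$ with an invertible reduced state on $S$.

\begin{proof}[Proof of Theorem~\ref{smooth}]
Each of the $O(n)$ instances of (i)--(iv) holds for $\kappa=O(1/\lambda_{\min}(\Gamma))$, where $\Gamma$ is a positive semidefinite matrix of bounded size and norm. For (i), $\Gamma$ is the reduced state plus $I-P_{a,t}$. For (ii) and (iii), it is the Gram matrix of the Schmidt coefficient matrix on the corner side, and of the map $O\mapsto V_k^\dagger OV_k$, respectively. For (iv), it is the Gram matrix of the vectors $J\psi_k$, with $J$ a Weyl product in a window containing $a$.

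The constructions above use only layers $k,\dots,k+m_0$, for a constant $m_0$. If $k+m_0<K$, condition on all higher tensors. By Lemma~\ref{local}, $\det\Gamma$ is then a polynomial $p_\omega$ of bounded degree in the real and imaginary parts of boundedly many tensors. It depends continuously on the reduced state $\omega$ of $\psi_{k+m_0}$ on a bounded region. The constructions show that $p_\omega$ is not identically zero on the isometries when $\omega$ is pure. The same follows for mixed $\omega$, since $\Gamma$ is affine in $\omega$ and positive semidefinite. If $k+m_0\ge K$, we include $\tau$ among the variables and there is no $\omega$. Only finitely many local geometries occur.

We apply the inequality of Brudnyi and Ganzburg~\cite{BG}. For a nonzero real polynomial $p$ of degree at most $q$ on a convex body $\Omega\subset\mathbb R^M$, it states that
\[
\operatorname{vol}\{z\in\Omega:|p(z)|\le x\sup\nolimits_\Omega|p|\}\le4Mx^{1/q}\operatorname{vol}\Omega .
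\]
Regard each tensor as the leading columns of a unitary. Cover the resulting product of unitary groups by finitely many Cayley charts $h\mapsto u_0(I+\ii h)(I-\ii h)^{-1}$, with $h$ in a cube. In each chart the Haar density is bounded, and $p_\omega$ is a polynomial of bounded degree divided by a fixed positive polynomial. The group is connected, so by analyticity $p_\omega$ vanishes identically on no chart. By compactness, its supremum on each chart is bounded below uniformly in $\omega$.

The Haar measure of $\{\det\Gamma\le x\}$ is therefore $O(x^\gamma)$ for a constant $\gamma>0$. The joint density of the tensors involved is at most $\sigma^{-O(1)}$, and $\det\Gamma=O(\lambda_{\min}(\Gamma))$. Thus
\[
\Pr[\lambda_{\min}(\Gamma)\le x]\le\sigma^{-O(1)}O(x^\gamma).
\]
A union bound over the $O(n)$ instances completes the proof.
\end{proof}

\emph{Conclusion and prospective.}--- We have established three facts about deep unitary TNs with loops. (1) In every dimension, spectral pre-training and gradient descent learn a MERA properly in smoothed polynomial time, for fixed $\chi\ge2$ ($\chi\ge3$ in 1D). (2) For regular networks, the cost is polynomial in the size, the bond dimension, and a single-scale condition number, with an exponent independent of the number of layers. (3) For these networks, the fidelity between two states controls the distance between their tensors at every scale.

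The worst case is not settled here. Exactly degenerate networks, such as those preparing product states, violate regularity, and we do not know whether every 2D MERA can be learned in polynomial time, even improperly. Theorem~\ref{det} allows shared weights, but Theorem~\ref{smooth} needs independent perturbations, and its exponent depends on $\chi$. We have not optimized any of the exponents. Finally, the data here are copies of a quantum state close to the model. Applications to image classes, as envisaged in Ref.~\cite{Liu}, would call for a version that tolerates a constant model error.

\end{document}
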